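# Edges and the Best Constant in the Convergence Proof for Affine Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence proof of Birge and Rosa rests on an inequality $\|v\|\le\alpha\,c^Tv$ for the affine scaling step. We ask how small $\alpha$ can be. Let $\beta$ be the largest ratio $\|e\|/|c^Te|$ over the edges of the feasible region that are not orthogonal to $c$. Then $\alpha\ge\beta$. If no edge is orthogonal to $c$, the value $\alpha=\beta(m+2)/\sqrt{8m}$ is valid for $m$ constraints, and this factor is best possible for every $m\ge3$. Without that assumption, no factor depending only on the dimensions is valid. For bounded regions we give other inscribed ellipsoids, built from the edges, that attain $\alpha=\beta$ for every objective. Under primal nondegeneracy their full steps still converge to an optimum.

## 1. Introduction

The affine scaling method of Dikin [5] repeatedly maximizes a linear objective over an inscribed ellipsoid. Birge and Rosa [3] proved its convergence with full steps under primal nondegeneracy. Their main estimate is that every step $v$ satisfies

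$$\|v\|\le\alpha\,c^Tv \tag{1}$$

for some finite $\alpha$, so that the iterates travel a finite distance. Tseng and Luo [15] also proved such an estimate. Later, Tsuchiya and Muramatsu [16] removed the nondegeneracy assumption for steps of up to two thirds of the way to the boundary, and Mascarenhas [11] showed that much longer steps can fail. Inequality (1) has remained a standard tool (see [12, 2]).

In [3], the constant comes from a bound on weighted projections given in Vanderbei and Lagarias [17]. Stewart [13] and Todd [14] also found that bound, Forsgren and Sporre [6] extended it, and Dadush et al. [4] related it to the circuits of the constraint matrix $A$. The values of $\alpha$ that we know from the literature depend only on $A$ and $c$. They must therefore allow for every direction that is an edge for *some* right-hand side.

We show that, when no edge is orthogonal to $c$, the edges of the *given* region determine the best $\alpha$ up to a factor $(m+2)/\sqrt{8m}$, and that this factor is exact (Theorem 1). The improvement over any constant depending only on $A$ and $c$ can be arbitrarily large.

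For bounded regions and arbitrary $c$, we then attain the lower bound exactly by changing the ellipsoids (Theorem 2). The new ellipsoids approximate the largest feasible set symmetric about the iterate within a factor $O(n\sqrt{\log n})$. An example shows that ellipsoids built from edges can require a factor of order $n/\log n$. The construction uses the list of edges, and we make no claim that it is efficient.

Several tools are borrowed. Inequality (5) below is the argument for substitutes and complements in network flows (Gale and Politof [7]), with edges in place of cycles, as in Baldwin and Klemperer [1]. The symmetric sets are those of Macbeath [10], and the maximum volume argument follows John [9]. Related matrices built from edges occur in Giannopoulos and Milman [8] and Winter [18].

## 2. Linear Programs, Edges and Affine Scaling

We consider the problem

$$\max\ c^Tx\quad\text{subject to}\quad x\in P=\{x\mid Ax\le b\}, \tag{2}$$

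where $A\in\mathbb R^{m\times n}$ has rows $a_i^T$ and $n\ge2$. Norms are Euclidean, and absolute values of vectors are taken entrywise. We refer to the following assumptions.

(A1) Some $x^0$ satisfies $Ax^0<b$, an optimum exists, and $c\ne0$;

(A2) $A$ has rank $n$;

(A3) The optimal set is bounded;

(A4) Exactly $n$ constraints are active at each vertex;

(A5) No edge of $P$ is orthogonal to $c$.

The first four are those of [3]. For a given $P$, A5 holds for almost every $c$. We assume A1 and A2 throughout, and the others only where stated.

Let $\mathcal E$ contain one direction vector for each edge of $P$, bounded or not. These vectors span $\mathbb R^n$. Define

$$\beta=\max\Big\{\frac{\|e\|}{|c^Te|}\ \Big|\ e\in\mathcal E,\ c^Te\ne0\Big\},\qquad \mathcal C=\Big\{\sum_{e\in\mathcal E}\lambda_e\,ee^T\ \Big|\ \lambda\ge0\Big\}.$$

Thus $\beta$ is the best constant in (1) for improving steps of the simplex method.

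For $x\in P$ with slacks $s=b-Ax$, and for a positive definite matrix $Q$, let

$$M(x)=\{d\mid x\pm d\in P\}=\{d\mid |Ad|\le s\},\qquad E(Q)=\{d\mid d^TQ^{-1}d\le1\}.$$

We have $E(Q)\subseteq M(x)$ exactly when $a_i^TQa_i\le s_i^2$ for all $i$. We call $Q$ a *$\rho$-rounding at $x$* if $E(Q)\subseteq M(x)\subseteq\rho E(Q)$.

**Inscribed Ellipsoid Algorithm**

**Step 1. Ellipsoid.** At the interior point $x^k$, choose $Q$ with $E(Q)\subseteq M(x^k)$.

**Step 2. Full step.** Maximize $c^Tv$ over $E(Q)$, obtaining $v^k=Qc/\sqrt{c^TQc}$.

**Step 3. Update.** Set $x^{k+1}=x^k+v^k$. Stop if a constraint is active, and otherwise repeat.

If constraint $i$ stops the algorithm, then $v^k$ maximizes both $a_i^Tv$ and $c^Tv$ over the ellipsoid. Hence $c$ is a positive multiple of $a_i$ and $x^{k+1}$ is optimal, as in [3, Lemma 1].

Affine scaling is the choice $Q=H^{-1}$, where $H=A^TS^{-2}A$ and $S=\operatorname{diag}(s)$. This is a $\sqrt m$-rounding. Let $\alpha^*$ be the least constant for which the affine scaling step satisfies (1) at every interior point.

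## 3. Proof of the Sharp Bound

Put $K_m=(m+2)/\sqrt{8m}$.

**Theorem 1.**

(a) *We always have $\alpha^*\ge\beta$. Under A5, we also have $\alpha^*\le K_m\beta$.*

(b) *For each $m\ge3$, the supremum of $\alpha^*/\beta$ over problems with $m$ constraints satisfying A1–A5 is $K_m$. For $m\ge4$, this remains true if redundant constraints are forbidden.*

(c) *Under A1–A4 alone, $\alpha^*/\beta$ is unbounded, even for $n=2$ and $m=4$.*

We prepare the proof with four lemmas. The first gives the lower bound for a wider class of methods.

**Lemma 1.** *Fix $\rho<\infty$, and choose a $\rho$-rounding at each interior point. If all the resulting steps satisfy (1), then $\alpha\ge\beta$.*

**Proof:** Let $z$ lie in the relative interior of an edge whose direction $e$ attains $\beta$. Then $M(z)$ is a segment of positive length parallel to $e$. Let $x=(1-\lambda)z+\lambda x^0$ with $\lambda\downarrow0$, and let $v$ be the step at $x$.

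Since $M(x)\supseteq(1-\lambda)M(z)$, the rounding property keeps $c^Tv$ bounded away from zero. Since $|Av|\le b-Ax$, the steps are bounded and their limit points lie in $M(z)$. Each limit point is thus a nonzero multiple of $e$, and $\|v\|/c^Tv\to\beta$. ■

For the upper bound we use the value function $h(y)=\sup_{x\in P}y^Tx$. It is finite on the full-dimensional cone

$$D=\{y\mid y^Tr\le0\text{ for the outgoing direction }r\text{ of every unbounded edge}\},$$

where it is the maximum of $y^Tp$ over the vertices $p$. Let $h_\epsilon=h*\varphi_\epsilon$, where $\varphi_\epsilon$ is a smooth, even probability density supported in the ball of radius $\epsilon$. We use $h_\epsilon$ only at points more than $\epsilon$ from the complement of $D$. There it is smooth and convex, and $h\le h_\epsilon\le h+O(\epsilon)$.

**Lemma 2.** *The Hessian $\nabla^2h_\epsilon(y)$ belongs to $\mathcal C$.*

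**Proof:** If $N_p$ is the normal cone at the vertex $p$, then

$$\nabla h_\epsilon(y)=\sum_p p\int_{N_p}\varphi_\epsilon(y-y')\,dy'.$$

Each facet of $N_p$ that meets the interior of $D$ has the form $N_p\cap N_q$ for an adjacent vertex $q$. Its outer unit normal is $(q-p)/\|q-p\|$. Differentiating and applying the divergence theorem gives

$$\nabla^2h_\epsilon(y)=\sum_{\{p,q\}\text{ adjacent}}\frac{(q-p)(q-p)^T}{\|q-p\|}\int_{N_p\cap N_q}\varphi_\epsilon(y-y')\,d\sigma(y'),$$

where $\sigma$ is surface measure. ■

We say that $g$ *dominates* $f$ if $|f^Te|\le|g^Te|$ for every $e\in\mathcal E$. The next lemma carries this information from the edges to all chords of $P$.

**Lemma 3.** *Suppose that $g=A^T\pi$ dominates $f$ and that $z\pm d\in P$. Then*

$$f^Td\le|\pi|^T(b-Az). \tag{3}$$

**Proof:** Let $y=A^T|\pi|$. Since $|\pi|\pm\pi\ge0$, weak duality shows that $y\pm g\in D$ and

$$h(y+g)+h(y-g)\le2b^T|\pi|. \tag{4}$$

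For the direction $r$ of an unbounded edge, $(y\pm f)^Tr\le y^Tr+|g^Tr|\le0$. Hence $D$ contains the parallelogram with vertices $y\pm g$ and $y\pm f$. Its sides are $g+f$ and $g-f$.

Translate the parallelogram by a vector $y_0$ in the interior of $D$. For small $\epsilon$, Lemma 2 and domination give, throughout the translate,

$$(g+f)^T\nabla^2h_\epsilon\,(g-f)=g^T\nabla^2h_\epsilon\,g-f^T\nabla^2h_\epsilon\,f\ge0.$$

Integrate this mixed derivative over the parallelogram. Letting $\epsilon\to0$ and then $y_0\to0$, we obtain

$$h(y+f)+h(y-f)\le h(y+g)+h(y-g). \tag{5}$$

The left side is at least $(y+f)^T(z+d)+(y-f)^T(z-d)=2y^Tz+2f^Td$. Together with (4), this gives (3). ■

**Lemma 4.** *If $g$ dominates $f$, then at every interior point*

$$f^TH^{-1}f\le\frac m2\,g^TH^{-1}g.$$

**Proof:** Translate the point to $0$ and scale the rows so that $b=\mathbf 1$ and $H=A^TA$. We may assume $f^TH^{-1}f=1$. Put $d=H^{-1}f$, $\phi=Ad$ and $\pi=AH^{-1}g$. Then

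$$f^Td=1,\qquad\|\phi\|=1,\qquad A^T\pi=g,\qquad\|\pi\|^2=g^TH^{-1}g.$$

Whenever both points $(\delta\pm\tau)d$ lie in $P$, Lemma 3 gives

$$\tau\le\|\pi\|\,\|\mathbf 1-\delta\phi\|. \tag{6}$$

If $\phi$ has no two entries of opposite sign, then $P$ contains the ray through $d$ or through $-d$. Taking $|\delta|=\tau\to\infty$ gives $\|\pi\|\ge1$, which suffices because $m\ge2$.

Otherwise, let $\sigma_+=\max_i\phi_i$ and $\sigma_-=-\min_i\phi_i$. Take the whole chord, so that $\delta+\tau=1/\sigma_+$ and $\delta-\tau=-1/\sigma_-$. Since $\sigma_+^2+\sigma_-^2\le1$,

$$\tau^2-\delta^2=\frac1{\sigma_+\sigma_-}\ge2.$$

At one index attaining the maximum and one attaining the minimum, $(1-\delta\phi_i)^2=\tau^2\phi_i^2$. At the other $m-2$ indices, the Cauchy–Schwarz inequality gives

$$(1-\delta\phi_i)^2\le(2+\delta^2)(\tfrac12+\phi_i^2)\le\tau^2(\tfrac12+\phi_i^2).$$

Summing yields $\|\mathbf 1-\delta\phi\|^2\le\tau^2m/2$, and (6) completes the proof. ■

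**Proof of Theorem 1.** Let $\kappa=\sqrt{m/2}$, so that $K_m=(\kappa+\kappa^{-1})/2$.

(a) The lower bound is Lemma 1. For the upper bound, let $v$ be the step at an interior point and put $f=v/(\beta\|v\|)$. By A5, $c$ dominates $f$.

Suppose that $m\ge3$, so $\kappa>1$. Then $c-f/\kappa$ dominates $f-c/\kappa$, because

$$\big((c-f/\kappa)^Te\big)^2-\big((f-c/\kappa)^Te\big)^2=(1-\kappa^{-2})\big((c^Te)^2-(f^Te)^2\big).$$

Lemma 4 now gives

$$(f-c/\kappa)^TH^{-1}(f-c/\kappa)\le(\kappa c-f)^TH^{-1}(\kappa c-f).$$

The terms quadratic in $f$ cancel. Dividing what remains by $2(\kappa-\kappa^{-1})$, we find $f^TH^{-1}c\le K_m\,c^TH^{-1}c$. Hence $\|v\|/\beta=f^Tv\le K_m\,c^Tv$. For $m=2$, use the same argument with an arbitrary $\kappa>1$, and let $\kappa\downarrow1$.

(b) Use the variables $(t,z,\omega)$, where $\omega\in\mathbb R^{m-2}$ is restricted to the subspace $\sum_j\omega_j=0$. Thus $n=m-1$. Take the constraints

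$$z+t\le0,\qquad z-t\le0,\qquad z+\omega_j\le1\quad(j=1,\dots,m-2),$$

and define $c^Tx=z+t/\kappa$ and $f^Tx=t+z/\kappa$.

The last $m-2$ constraints cannot all be active at a feasible point, since their sum would give $z=1$. So A4 holds. For $m\ge4$, each constraint is the only active one at some feasible point, so none is redundant. Every nonzero recession direction has $z<0$ and $|t|\le|z|$, so it decreases the objective. Hence A1–A3 hold.

Along any edge, $m-2$ constraints are active, and these must include one of the first two. Its direction $e$ therefore has $|t|=|z|$, which gives $|f^Te|=|c^Te|$.

At the point $(0,-\lambda,0)$, the quadratic form of $\lambda^2H$ tends to $2t^2+mz^2+\|\omega\|^2$ as $\lambda\to\infty$. The direction of the step thus tends to that of $(\kappa,1,0)$, and $f^Tv/c^Tv\to K_m$. Given $0<\eta<1$, fix a point at which this ratio exceeds $K_m-\eta$.

Now replace $c$ by a nearby $c'$ satisfying A5. If $c'$ is close enough, then A1–A4 still hold, the ratio still exceeds $K_m-\eta$, and $c'$ dominates $(1-\eta)f$. The last claim uses that $f^Te=0$ whenever $c^Te=0$.

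Finally, change variables linearly so that the Euclidean length of a vector $d$ becomes $((f^Td)^2+\epsilon^2\|d\|^2)^{1/2}$. This carries edges to edges and steps to steps. The new problem has $\alpha^*\ge K_m-\eta$, and its $\beta$ has a limit of at most $1/(1-\eta)$ as $\epsilon\to0$. Since $\eta$ is arbitrary, (b) follows.

(c) Maximize $x_2$ subject to

$$-1\le x_1\le1,\qquad x_2\le0,\qquad x_2-\epsilon x_1\le2\epsilon,$$

where $\epsilon>0$. The last constraint is never active, A1–A4 hold, and $\beta=1$. At $(0,-\epsilon)$,

$$d^THd=2d_1^2+\frac{d_2^2}{\epsilon^2}+\frac{(d_2-\epsilon d_1)^2}{9\epsilon^2}.$$

The step is parallel to the minimizer of this form on $d_2=1$, which has $d_1=1/(19\epsilon)$. Hence $\alpha^*\ge1/(19\epsilon)$. □

Under A5, it follows that the iterates travel a total distance of at most $K_m\beta$ times the initial optimality gap. This holds for any positive step sizes that keep them interior. If, in addition, $P$ is a polytope with 0–1 vertices and $c$ is integral, then $\beta\le\sqrt n$. In that case $\alpha^*=O(\sqrt{mn})$, whatever the subdeterminants of $A$.

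To compare with the earlier constants, maximize $x_2$ subject to $x_2\pm x_1\le0$ and $x_2-\epsilon x_1\le1$, where $0<\epsilon<1$. Theorem 1 gives $\alpha^*\le K_3\sqrt2<1.45$. Changing the last right-hand side to $-1$ creates an edge with direction $(1,\epsilon)$. By Lemma 1, every constant depending only on $A$ and $c$ exceeds $1/\epsilon$.

The bound also extends to the inexact weights allowed in [3]. Suppose that $H$ is replaced by a positive multiple of a matrix $\tilde H$ with $H\preceq\tilde H\preceq\chi^2H$. Lemma 4 then holds with $\chi^2m/2$ in place of $m/2$. Under A5, the proof of (a) gives (1) with $\alpha=\beta(\kappa+\kappa^{-1})/2$, where now $\kappa=\chi\sqrt{m/2}$. The matrix $\tilde H$ need not come from diagonal weights.

## 4. Proof of Convergence with the Best Constant

We now drop A5 and suppose that $P$ is bounded, so that $D=\mathbb R^n$. At an interior point $x$, let $Q(x)$ solve

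$$\max\{\det Q\mid Q\in\mathcal C,\ a_i^TQa_i\le s_i^2,\ i=1,\dots,m\}. \tag{7}$$

The feasible set is compact and convex, and it contains a positive definite matrix. The solution is therefore positive definite and, by strict concavity of $\log\det$, unique. It does not depend on $c$.

**Theorem 2.** *Let $P$ be bounded, and use $Q(x^k)$ in Step 1.*

(a) *Each $Q(x)$ is a $Cn\sqrt{\log n}$-rounding at $x$, where $C$ is an absolute constant.*

(b) *For every $c\ne0$, the steps satisfy (1) with $\alpha=\beta$. No choice of $\rho$-roundings at all interior points, with $\rho$ fixed, gives a smaller constant.*

(c) *Under A4, the algorithm stops at or converges to an optimal solution of (2).*

(d) *If $n\ge16$ is a power of two, there are a polytope in $\mathbb R^n$ and an interior point at which every $\rho$-rounding in $\mathcal C$ has $\rho\ge n/(4\log_2(2n))$.*

Unrestricted ellipsoids achieve $\rho=\sqrt n$ by John's theorem [9]. Parts (a) and (d) show that for ellipsoids built from edges the exponent is $1$. They leave a gap of order $(\log n)^{3/2}$.

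The first lemma bounds the rounding factor.

**Lemma 5.** *If $d\in M(x)$ and $Q=Q(x)$, then $R=\sqrt{d^TQ^{-1}d}$ is at most $Cn\sqrt{\log n}$.*

**Proof:** We may assume $d\ne0$, $x=0$ and $b=\mathbf 1$. Then $h\ge0$ and $h(a_i)\le1$.

View (7) as maximizing $\log\det Q$ over the coefficients $\lambda_e$. The optimality conditions give $\mu\ge0$ such that $Y=\sum_i\mu_ia_ia_i^T$ satisfies

$$e^TQ^{-1}e\le e^TYe\qquad(e\in\mathcal E).$$

Complementary slackness gives $\sum_i\mu_i=\operatorname{tr}(YQ)=\operatorname{tr}(Q^{-1}Q)=n$. By Carathéodory's theorem, we can preserve $Y$ and $\sum_i\mu_i$ while keeping only $N\le n(n+1)/2+1$ positive multipliers. From now on, $i$ ranges over these indices. With $f=Q^{-1}d/R$, we have

$$f^Td=R,\qquad(f^Te)^2\le e^TQ^{-1}e\le e^TYe\quad(e\in\mathcal E). \tag{8}$$

*A differential inequality.* Write $Y=GG^T$, where $G$ has $r\le n$ independent columns, and write $a_i=Gg_i$. Then $\sum_i\mu_ig_ig_i^T=I_r$, so the Cauchy–Schwarz inequality gives $\sum_i\mu_i\|g_i\|\le\sqrt{nr}\le n$. Define

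$$y=\sum_i\mu_i\|g_i\|a_i,\qquad\Omega=\{\theta\in\mathbb R^r\mid|g_i^T\theta|\le\|g_i\|\text{ for all }i\}.$$

The set $\Omega$ is compact and contains the unit ball. For $\theta\in\Omega$, the expansion

$$y+G\theta=\sum_i\mu_i(\|g_i\|+g_i^T\theta)a_i$$

has nonnegative coefficients, so $h(y+G\theta)\le2n$.

Fix $\epsilon$ so small that $h_\epsilon\le h+2n$, and put

$$u(t,\theta)=\frac{h_\epsilon(y+G\theta+tf)}{2n},\qquad V=\frac R{2n}.$$

The function $u$ is smooth, convex and nonnegative. Let $\nabla$ and $\Delta$ act on $\theta$. For $\theta\in\Omega$,

$$u(0,\theta)\le2,\qquad u_{tt}\le\Delta u,\qquad u(t,\theta)\ge V|t|-1. \tag{9}$$

The second inequality follows from Lemma 2 and (8). The third holds because $\pm d\in P$, so that $h(y'+tf)+h(y')\ge|t|R$ for every $y'$.

*Integration in $t$.* We may assume $V\ge16$. Let $w=\max(3-u,0)$. By (9), $w$ vanishes unless $|t|\le4/V\le1/4$. For $\theta\in\frac12\Omega$ and $\|\eta\|\le1/2$, convexity gives

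$$2\ge u(0,\theta+\eta)\ge-t\,u_t(t,\theta)+\eta^T\nabla u(t,\theta).$$

Where $w>0$, it follows that $\|\nabla u\|\le4+|u_t|/2$, and so $\|\nabla u\|^2\le32+u_t^2/2$.

The function $Z(\theta)=\frac16\int w^3\,dt$ is twice continuously differentiable in the interior of $\Omega$, and $0\le Z\le36/V$. On $\frac12\Omega$, (9) and integration by parts give

$$\begin{aligned}\Delta Z&=\int\big(w\|\nabla u\|^2-\tfrac12w^2\Delta u\big)\,dt\\&\le\int\big(w\|\nabla u\|^2-\tfrac12w^2u_{tt}\big)\,dt\\&=\int w\big(\|\nabla u\|^2-u_t^2\big)\,dt\ \le\ 32\int w\,dt-\tfrac12\int wu_t^2\,dt.\end{aligned}$$

We have $\int w\,dt\le24/V$. Also $\int w|u_t|\,dt\ge1$, since this is the total variation of $w^2/2$, which is at least $1/2$ at $t=0$ and vanishes for large $|t|$. The Cauchy–Schwarz inequality then gives $\int wu_t^2\,dt\ge V/24$. Therefore

$$\Delta Z\le\frac{768}V-\frac V{48}\quad\text{on }\tfrac12\Omega. \tag{10}$$

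*Comparison.* Let $L=4\log(2N)$ and

$$\psi(\theta)=\frac1L\log\Big(\frac1N\sum_i\cosh\frac{L\,g_i^T\theta}{\|g_i\|}\Big).$$

Then $\psi(0)=0$, $\Delta\psi\le L$, and $\psi\ge1/4$ on the boundary of $\frac12\Omega$. Thus $Z+160\psi/V$ is at most $36/V$ at the origin and at least $40/V$ on that boundary. It has an interior minimum, where its Laplacian is nonnegative. By (10),

$$V^2\le48(768+160L)=O(\log n).$$

Since $R=2nV$, the lemma follows. ■

The next lemma shows that, near a nondegenerate face, the new ellipsoids treat the small slacks as affine scaling does.

**Lemma 6.** *Assume A4. Let interior points $x^k$ converge to a point $\bar x$ with active set $J\ne\emptyset$, and let $S_J$ be the diagonal matrix of the slacks of $x^k$ in $J$. Then*

$$B^k=S_J^{-1}A_J\,Q(x^k)\,A_J^TS_J^{-1}\to I.$$

**Proof:** Let $F=\{d\mid A_Jd=0\}$, and take a vertex at which all constraints in $J$ are active. By A4, it has edge directions $e_i$, $i\in J$, such that $a_j^Te_i=\delta_{ij}$ for $j\in J$. Use these vectors, followed by a basis of $F$, as coordinates. Problem (7) is invariant under this change, and the first coordinates of a vector $d$ are now $A_Jd$.

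Let $U$ and $W$ be the two diagonal blocks of $Q=Q(x^k)$. (The second is absent if $F=\{0\}$.) For large $k$, the sets $M(x^k)$ contain a fixed ball of $F$. By Lemma 5, the eigenvalues of $W$ therefore stay bounded away from zero.

Since $U_{ii}\le s_i^2\to0$, the coefficients in $Q$ of all edges outside $F$ tend to zero. The edges in $F$ thus contribute a matrix $\operatorname{diag}(0,W')\preceq Q$ with $W-W'\to0$. In particular, $\det W'/\det W\to1$.

Fix $0<\delta<1$. The matrix $\operatorname{diag}(S_J^2,(1-\delta)W')$ belongs to $\mathcal C$. It satisfies the constraints of (7) in $J$ with equality. It satisfies the others for large $k$, because their slacks have positive limits. By maximality and Fischer's determinant inequality,

$$\det(S_J^2)\,\det\big((1-\delta)W'\big)\le\det Q\le\det U\,\det W.$$

As $\delta$ is arbitrary, $\liminf\det B^k\ge1$. But $B^k$ is positive definite with diagonal entries at most one. The arithmetic–geometric mean inequality forces all its eigenvalues to tend to one. ■

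The last lemma supplies the example for (d). Let $X$ be the unit $\ell_1$ ball in $\mathbb R^q$, and let $T=[-\frac12,\frac12]^q$.

**Lemma 7.** *Let $2q=2^\ell$ with $\ell\ge4$. There is a polytope $P$ with*

$$X\times T\subseteq P\subseteq X\times(\ell+1)T$$

*such that every edge direction $(z,\xi)$ satisfies $\|z\|\le4\|\xi\|/q$.*

**Proof:** Let $\Gamma$ consist of the $2q$ vectors $(0,\pm q\varepsilon_j)$, where the $\varepsilon_j$ are the unit vectors of $\mathbb R^q$. For polytopes $P_1$ and $P_2$, define the Minkowski average

$$P_1\circ P_2=\frac1{2q}\sum_{g\in\Gamma}\operatorname{conv}\big((P_1+g)\cup P_2\big).$$

This contains $P_2$, and it contains $P_1$ because the vectors in $\Gamma$ sum to zero. It is contained in $\operatorname{conv}(P_1\cup P_2)+(\{0\}\times T)$.

Start with the $2^\ell$ cubes $\{\varepsilon_j\}\times T$ and $\{-\varepsilon_j\}\times T$. Combine them in pairs for $\ell$ rounds to obtain $P$. After $j$ rounds, each polytope lies in $X\times(j+1)T$ and contains the cubes from which it was made. This proves both inclusions.

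An edge of a Minkowski sum is parallel to an edge of a summand. An edge of $\operatorname{conv}((P_1+g)\cup P_2)$ is either an edge of one of the two pieces or joins a point of each. By induction, every edge of $P$ is parallel either to an edge of a starting cube or to a vector

$$(z,\xi)=p_1-p_2+g,\qquad p_1,p_2\in X\times\ell T,\quad g\in\Gamma.$$

In the first case $z=0$. In the second, $\|z\|\le2$ and $\|\xi\|\ge q-\ell\ge q/2$. ■

**Proof of Theorem 2.** Part (a) is Lemma 5.

(b) For $Q=\sum_e\lambda_eee^T$,

$$\|Qc\|\le\sum_e\lambda_e|c^Te|\,\|e\|\le\beta\sum_e\lambda_e(c^Te)^2=\beta\,c^TQc.$$

Edges orthogonal to $c$ contribute to neither sum. Lemma 1 shows that the constant cannot be reduced.

(c) We need only consider an infinite run. By (b), $\sum_k\|v^k\|\le\beta\sum_kc^Tv^k<\infty$. So the iterates converge to a point $\bar x$, and $c^Tv^k\to0$.

Let $J$ be the active set at $\bar x$. By (a), the ellipsoids eventually contain a fixed ball of $\{d\mid A_Jd=0\}$. Hence $c$ vanishes on this subspace, so $J\ne\emptyset$ and $c=A_J^T\pi$ for some $\pi$. It remains to show that $\pi\ge0$.

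Put $p^k=S_J\pi$ and $\gamma_k=c^T(\bar x-x^k)=\sum_ip_i^k$. By Lemma 6,

$$c^Tv^k=\sqrt{(p^k)^TB^kp^k}=(1+o(1))\|p^k\|,\qquad S_J^{-1}A_Jv^k=\frac{p^k}{\|p^k\|}+o(1). \tag{11}$$

For large $k$, we therefore have

$$\tfrac12\|p^k\|\le c^Tv^k\le\gamma_k\le\sqrt n\,\|p^k\|.$$

This gives $\gamma_{k+1}\le(1-1/(2\sqrt n))\gamma_k$, so $\|p^k\|$ tends to zero at least geometrically.

If some $\pi_i$ were negative, (11) would give $|p_i^{k+1}|/|p_i^k|=s_i^{k+1}/s_i^k\ge1-o(1)$. This contradicts geometric decay. Thus $\pi\ge0$ and $\bar x$ is optimal.

(d) Take the polytope of Lemma 7 with $n=2q$, and let $Q\in\mathcal C$ be a $\rho$-rounding at $0$. Since $E(Q)\subseteq P$, each diagonal entry in the $\xi$ block of $Q$ is at most $(\ell+1)^2/4$. By the bound on the edges, the trace of the $z$ block is at most

$$\frac{16}{q^2}\cdot\frac{q(\ell+1)^2}4=\frac{4(\ell+1)^2}q.$$

Hence, for some $j$, we have $|z_j|\le2(\ell+1)/q$ throughout $E(Q)$. But $(\varepsilon_j,0)\in M(0)\subseteq\rho E(Q)$. Therefore

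$$\rho\ge\frac q{2(\ell+1)}=\frac n{4\log_2(2n)}.\qquad\square$$
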